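# Optimal Approximation Bounds for Neural Oscillators Independent of the Number of Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural oscillators are used as small surrogates of large nonlinear structures. The available polynomial approximation bound, however, requires the oscillator to keep every degree of freedom of its target. This study removes that requirement for second-order systems with Barron-type forces. If the forces have Lipschitz derivatives, a ReLU neural oscillator with $O(\varepsilon^{-2})$ nonzero parameters in total reproduces the output within $\varepsilon$, uniformly over all bounded Lipschitz inputs on a fixed time interval. The constant is independent of the number of degrees of freedom, the coupling graph, and the modal frequencies. If the forces are only Lipschitz, the optimal exponent changes from $2$ to $8/3$. Both exponents are shown to be sharp among oscillators with controlled weights and Lipschitz constants. For exponentially stable systems, a polynomial size suffices for all time.

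**Keywords:** Neural oscillator; Model reduction; Barron class; Multilevel sampling; Lower approximation bounds

## 1. Introduction

Neural oscillators are sequence models built from second-order ordinary differential equations (ODEs) (Rusch and Mishra, 2021). They approximate all continuous causal operators (Lanthaler et al., 2023). Huang et al. (2025) gave quantitative bounds for an architecture in which the ODE is followed by a multilayer perceptron (MLP). Their bound for general operators needs exponentially many parameters. Their bound for a stable system with $r$ degrees of freedom and Barron forces has rate $-1/2$ in the widths. It is proved by approximating the vector field, as in Hanson and Raginsky (2020). The resulting oscillator therefore has all $r$ coordinates and a hidden width of the form $8r\lceil C\varepsilon^{-2}\rceil$, where $C$ also depends on $r$.

The fourth numerical case of Huang et al. (2025) suggests that more is true. There, a Duffing chain with 200 degrees of freedom is learned with 20 coordinates, and the rate $-1/2$ is still observed. This raises the question of whether the size of a neural oscillator must depend on $r$ at all. Their Remark 13 also leaves open lower bounds for the map from input functions to solutions.

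Related results impose structure of other kinds. Gonon et al. (2023) introduced recurrent Barron functionals with infinite-dimensional states, and derived approximation bounds mainly for linear state equations. Yang and Shi (2026) obtained algebraic rates when the operator itself has finite variation norm. Pan et al. (2024) determined the entropy of much larger Lipschitz fading-memory classes. Here only the forces are of Barron type, and feedback composes them infinitely often. Direct sampling deteriorates with every composition: for depth $L$, the construction of E and Wojtowytsch (2020) uses widths up to $m^L$ for an error $O(m^{-1/2})$.

The proofs draw on three ideas from stochastic numerics. The first is the multilevel Picard method (E et al., 2021), which Hutzenthaler et al. (2020) used to construct networks for partial differential equations. The second is antithetic multilevel sampling (Giles and Szpruch, 2014). With it, Syed and Wang (2023) estimated nested expectations of fixed depth at cost $O(\varepsilon^{-2})$, with constants that grow exponentially in the depth. The third is randomized quadrature of order $3/2$ for Lipschitz functions (Bakhvalov, 1959; Daun, 2011). The estimates below must hold at unbounded depth and simultaneously for an infinite-dimensional set of inputs. The second requirement is the source of the exponent $8/3$.

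Section 2 gives the setting, Section 3 states the results, and the appendices contain the proofs. The contributions are as follows.

1. Theorem 1 bounds the total size of the oscillator independently of $r$. The bound is $O(\varepsilon^{-2})$ for smooth forces and $O(\varepsilon^{-8/3-\zeta})$, for every $\zeta>0$, for Lipschitz forces.
2. Theorem 2 shows that both exponents are optimal and that exponential dependence on the horizon is unavoidable in general.
3. Theorem 3 gives a polynomial bound independent of both $r$ and the horizon when the target forgets its past exponentially fast.

**Notations:** $|\cdot|$ is the maximum norm, $|\cdot|_1$ is the $\ell^1$-norm, and $\sigma(s)=\max(s,0)$. For a random variable, $\|X\|_\psi=\inf\{s>0:\mathbb E e^{|X|/s}\le2\}$.

## 2. Neural Oscillator

The architecture is that of Huang et al. (2025):

$$
x''=\Gamma(x,x',u),\qquad y=\Pi(x,u(0),t),\qquad x(0)=x'(0)=0. \tag{1}
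$$

Here $u(t)\in\mathbb R^p$, $y(t)\in\mathbb R^q$, and $\Gamma,\Pi$ are ReLU MLPs. The *size* is the number of nonzero weights and biases. After idle units are deleted, it also bounds the dimension of $x$ and the widths.

An *$(N,M,L)$-oscillator* has one hidden layer in each MLP, size at most $N$, and parameters of modulus at most $M$. Its $\Gamma$ is $L$-Lipschitz in $(x,x')$ for the maximum norm.

**Assumption 1:** The horizon satisfies $T\ge1$. The input set $K$ consists of all $u:[0,T]\to\mathbb R^p$ with $|u(t)|\le B_K$ and $|u(t)-u(s)|\le L_K|t-s|$, where $B_K,L_K>0$.

**Definition 1:** Let $H\in[1,\infty]$. A *profile* is a 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ with $|\varphi(0)|\le1$. If $H<\infty$, it must also have an $H$-Lipschitz derivative. In any dimension, $\mathcal R_H$ is the convex hull of the functions $z\mapsto\varphi(a\cdot z)$ with $|a|_1\le1$, closed under locally uniform limits.

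**Assumption 2:** The target starts at rest and satisfies

$$
\hat x_j''+\gamma_j\hat x_j'+\omega_j^2\hat x_j=g_j(D\hat x,\hat x',u)\quad(j\le r),\qquad \hat y_i=h_i(D\hat x)\quad(i\le q). \tag{2}
$$

The functions $g_j,h_i$ belong to $\mathcal R_H$. The integer $r$ and the numbers $\gamma_j,\omega_j\ge0$ are arbitrary, and $D=\operatorname{diag}(\kappa_j)$ with $\kappa_j=\max(1,\omega_j)$. Write $\Omega=\max_j\max(1,\gamma_j,\omega_j)$.

**Remark 1:** For every frequency vector $w$ and phase $\vartheta$,

$$
\frac{\cos(w\cdot z+\vartheta)}{1+|w|_1}\in\mathcal R_\infty,\qquad \frac{\cos(w\cdot z+\vartheta)}{(1+|w|_1)^2}\in\mathcal R_1. \tag{3}
$$

Thus $\mathcal R_\infty$ contains the unit ball of the spectral Barron class assumed by Huang et al. (2025), and one more Fourier moment gives $\mathcal R_1$. Other examples are ReLU and tanh oscillator networks with absolute row sums at most one. Networks of nonlinear springs on any graph are covered if the total stiffness per unit mass at each node is bounded.

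The normalization only fixes the unit of time. If $\hat x''=\Lambda g(\hat x,\hat x',u)$ with $\Lambda\ge1$, then $\Lambda\hat x(t/\Lambda)$ satisfies Assumption 2 on the horizon $\Lambda T$.

**Informal Statement of Theorems 1 and 2:** *Fix the horizon. Over all systems (2), with any number of degrees of freedom, the best uniform error achievable with $N$ controlled parameters is $N^{-1/2}$ up to logarithms if $H<\infty$. It is $N^{-3/8+o(1)}$ if $H=\infty$.*

## 3. Approximation Bounds of the Neural Oscillator

### 3.1. Upper Bounds

The response of the target is expanded into expectations of small random oscillators. Lemma 1 bounds their sizes. Lemma 2 shows that such expansions survive one Picard iteration with no loss in the constants. Lemma 3 replaces an input by a short random description. The proofs are in Appendix A.

Fix $0<\eta\le1/16$ and put $\theta=1/2-\eta$. An integer $k\ge1$ and then a number $\beta\ge2$ are chosen large, depending only on $\eta$. In this subsection and Appendix A, $C$ depends only on $\eta$, and not on $k$ or $\beta$. The letter $Q$ denotes a quantity of the form $C_0e^{cT}$. Here $c$ depends only on $\eta$, and $C_0$ depends only on $\eta,p,q,B_K,L_K$, and on $H$ if it is finite. Both $C$ and $Q$ may change between occurrences.

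**Kernels.** Let $k_j$ solve the homogeneous part of (2) with $k_j(0)=0$ and $k_j'(0)=1$. The energy inequality gives $k_j'^2+\omega_j^2k_j^2\le1$. Hence each *position kernel* $G=\kappa_jk_j$ and each *velocity kernel* $G=k_j'$ satisfies $|G(t)|\le e^t$. Every component of $z=(D\hat x,\hat x')$ is the convolution of one kernel with the corresponding $g_j(z,u)$.

**Sampled inputs.** Divide $[0,T]$ into equal cells of length $\tau\le1/\beta$. Choose $u_0\in K$, a time $t_j$ in the $j$th cell, and values $|v_j|\le B_K$. The associated *sampled input* is the signed measure

$$
\nu=\mathrm ds\otimes\delta_{u_0(s)}+\tau\sum_j\big(\delta_{(t_j,v_j)}-\delta_{(t_j,u_0(t_j))}\big). \tag{4}
$$

If all the point masses cancel, $\nu$ is identified with $u_0$. Sampled inputs are used only in the analysis.

A *point* is a triple $\xi=(\nu,t,v)$ with $t\in[0,T]$ and $|v|\le B_K$. The points $(u,t,u(t))$ with $u\in K$ are called *ordinary*. A *signal* is a real function of points. Convolution is extended to signals by

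$$
(G*F)(\nu,t,v)=\int_{s<t}G(t-s)\,F(\nu,s,v')\,\nu(\mathrm ds,\mathrm dv').
$$

The result does not depend on $v$, and at ordinary points it is the usual convolution. The argument $v$ is omitted when it plays no role.

**Norms.** Put $w(t)=(1+B_K+L_K)e^{\beta t}$. For ordinary points let $\operatorname{dist}(\xi,\xi')=\|u-u'\|_\infty+\beta|t-t'|$. Define

$$
\|F\|_0=\sup_{\xi}\frac{|F(\xi)|}{w(t)},\qquad 
\|F\|_1=\|F\|_0+\sup_{\xi\ne\xi'\ \mathrm{ordinary}}\frac{|F(\xi)-F(\xi')|}{w(\max(t,t'))\operatorname{dist}(\xi,\xi')}.
$$

For random signals, $\|F\|_{0,\psi}$ and $\|F\|_{1,\psi}$ are obtained by using $\|\cdot\|_\psi$ in the numerators.

**Atoms.** Let $R_n=w(T)(1+\sum_{m=0}^n2^{\eta m})$. For a profile $\varphi$, let $\varphi_n$ be its piecewise linear interpolant on the grid $2^{-n/2}\mathbb Z$. It is taken over the smallest grid interval containing $[-R_n,R_n]$ and extended by constants. Put $\varphi_{-1}=0$.

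**Definition 2:** An *atom of level $m$* is either zero or, if $m\ge k$, a signal $\pm G*\Delta$, where $G$ is a kernel and $\Delta$ is an $(m-k)$-increment.

An *$n$-increment* is built from a profile $\varphi$, a vector $b$ with $|b|_1\le1$, and atoms $Z_{m,i}$ of level $m$, for $0\le m\le n$ and $1\le i\le2^{n-m}$. It is

$$
\Delta=\varphi_n(U)-\tfrac12\varphi_{n-1}(U^+)-\tfrac12\varphi_{n-1}(U^-), \tag{5}
$$

where

$$
U=b\cdot v+\sum_{m\le n}2^{m-n}\sum_iZ_{m,i},\qquad 
U^\pm=b\cdot v+\sum_{m<n}2^{m-n+1}\sum_{(-1)^i=\pm1}Z_{m,i}.
$$

It is a *readout increment* if $b=0$ and every nonzero $Z_{m,i}$ has a position kernel.

**Lemma 1:** *Atoms of level $m$ satisfy $\|Z\|_1\le2^{\eta m}$, and $n$-increments satisfy $\|\Delta\|_1\le C2^{\eta n}$. For readout $n$-increments $\Delta_{n,i}$, the signal*

$$
Y=\sum_{n=0}^{\ell}\frac1{N_n}\sum_{i=1}^{N_n}\Delta_{n,i} \tag{6}
$$

*is, on ordinary points, the output of a $\big(Q\sum_nN_n2^{(1+\eta)n},\,Q\Omega^32^\ell,\,6\Omega^3\big)$-oscillator. Its readout uses neither $u(0)$ nor $t$.*

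Put $A=Hw(T)$, which may be infinite, and set

$$
a_m=\min(2^{-\theta m},A^22^{-m}),\qquad a_m'=A2^{-(\theta-\eta)m}.
$$

A signal $f$ is *admissible* if $f=\sum_{m\ge0}\mathbb EZ_m$, where each $Z_m$ is a finitely valued random atom of level $m$ with

$$
\|Z_m\|_{0,\psi}\le a_m,\qquad \|Z_m\|_{1,\psi}\le a_m'.
$$

**Lemma 2:** *Admissible signals form a symmetric convex set. Let $f$ be admissible, let $\varphi$ be a profile, and let $|b|_1\le1$. Then there are finitely valued random $n$-increments, built from the atoms of $f$, such that*

$$
\varphi(b\cdot v+f)=\sum_{n\ge0}\mathbb E\Delta_n,\qquad \|\Delta_n\|_{0,\psi}\le Ca_n,\qquad\|\Delta_n\|_{1,\psi}\le Ca_n'. \tag{7}
$$

*For every kernel $G$, the signal $G*\varphi(b\cdot v+f)$ is admissible, with atoms having kernel $G$.*

**Lemma 3:** *Let $u,u_0\in K$ with $\|u-u_0\|_\infty\le\tau$. In (4), let the $t_j$ be independent and uniform in their cells, and let $v_j$ be $u(t_j)$ rounded to a $\tau^2$-net of $[-B_K,B_K]^p$. Then every fixed readout $n$-increment satisfies, for all $t\le T$,*

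$$
\mathbb E|\Delta(\nu,t)-\Delta(u,t)|\le Q2^{\eta n}\tau^{3/2}.
$$

**Theorem 1:** *Under Assumptions 1 and 2, let $0<\varepsilon<1$ and $\zeta>0$. There is an $(N,\Omega^3N,6\Omega^3)$-oscillator with*

$$
\sup_{u\in K}\ \sup_{t\le T}|y(t)-\hat y(t)|\le\varepsilon \tag{8}
$$

*in each of the following cases:*

*(a) $H<\infty$ and $N=C_0e^{cT}\varepsilon^{-2}$;*

*(b) $H=\infty$ and $N=C_0e^{cT}\varepsilon^{-8/3-\zeta}$.*

*(c) If $H=\infty$ and the supremum over $u$ is replaced by the mean under any Borel probability measure on $K$, then $N=C_0e^{cT}\varepsilon^{-2-\zeta}$ suffices.*

*In (a), $c$ is absolute and $C_0$ depends only on $p,q,B_K,L_K,H$. In (b) and (c), $c$ depends only on $\zeta$, and $C_0$ only on $\zeta,p,q,B_K,L_K$. In particular, $N$ is independent of $r$, $\gamma_j$, and $\omega_j$.*

**Remark 2:** No spectral gap, low-rank coupling, or set of dominant modes is assumed. The small size also does not come from high-precision weights. By the perturbation estimate in Appendix B.1, $O(\Omega^3T+\ln(N/\varepsilon))$ bits per parameter suffice for error $2\varepsilon$.

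**Remark 3:** The bound (8) passes to the extreme value process $\max_{s\le t}|\hat y(s)|$. One surrogate therefore brackets the first-passage probabilities under every excitation law on $K$, after the threshold is shifted by $\pm\varepsilon$.

### 3.2. Lower Bounds

Let $p=q=1$, $T\ge3$, $N,M\ge2$, and $L\ge1$. In this subsection and Appendix B, constants depend only on $B_K$ and $L_K$. Lemma 4 bounds the number of distinguishable oscillators, and Theorem 2 compares this number with two explicit families of targets.

**Lemma 4:** *Let $0<\varepsilon<1$. Suppose that $J$ targets are pairwise more than $3\varepsilon$ apart in the norm of (8), and that each is within $\varepsilon$ of an $(N,M,L)$-oscillator. Then*

$$
\ln J\le CN\big(LT+\ln(NM/\varepsilon)\big).
$$

**Theorem 2:** *There is $c>0$ with the following property. Let $0<\varepsilon<c$, and suppose that every system (2) with $\gamma_j=\omega_j=0$ satisfies (8) for some $(N,M,L)$-oscillator.*

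*(a) For any $H\ge1$, with $\Theta=e^T\varepsilon^{-2}$,*

$$
N\big(LT+\ln(NM/\varepsilon)\big)\ge \frac{c\,\Theta}{\ln^{20}\Theta}.
$$

*(b) For $H=\infty$,*

$$
N\big(LT+\ln(NM/\varepsilon)\big)\ge \frac{c\,\varepsilon^{-8/3}}{\ln^{25}(1/\varepsilon)}.
$$

**Remark 4:** For these targets, Theorem 1 supplies $(N,N,6)$-oscillators. The exponents $2$ and $8/3$ are therefore optimal. They remain optimal if $L$ and $\ln M$ may grow like $\varepsilon^{-o(1)}$. Nothing is claimed for unrestricted $L$ and $M$.

**Remark 5:** The targets in (a) have a linear readout, so the obstruction lies in the input-to-solution map. The forces and readouts in (b) have bounded first Fourier moments. Hence the regularity assumed by Huang et al. (2025) does not by itself give the uniform rate $-1/2$ independently of $r$. One more moment does.

### 3.3. Stable Systems

Let the inputs of Assumption 1 now be defined on $[0,\infty)$.

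**Assumption 3:** There are $A_0,\lambda>0$ such that, for all such $u$ and all $0\le s\le t$,

$$
\big|\hat y[u](t)-\hat y[u(s+\cdot)](t-s)\big|\le A_0e^{-\lambda(t-s)}.
$$

This holds if the state $(D\hat x,\hat x')$ is uniformly bounded and exponentially incrementally stable in the maximum norm.

**Theorem 3:** *Under Assumptions 1 to 3, for $0<\varepsilon<1/2$ there is an oscillator (1) with error at most $\varepsilon$ for all inputs and all $t\ge0$. It has one hidden layer in $\Gamma$ and two in $\Pi$. Its size is at most $C_0\varepsilon^{-2-c/\lambda}$ if $H<\infty$, and at most $C_0\varepsilon^{-8/3-\zeta-c/\lambda}$ if $H=\infty$. The constants are as in Theorem 1, except that $C_0$ may also depend on $A_0$ and $\lambda$. For fixed $\Omega$, the parameters are bounded by a polynomial in $1/\varepsilon$ that is independent of $r$.*

The proof is in Appendix C.

## 4. Conclusions

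For Barron-type forces, the size of a neural oscillator need not grow with the number of degrees of freedom of its target. On a fixed horizon, the optimal uniform convergence rate is $-1/2$ for smooth forces and $-3/8$ for Lipschitz forces. Under a prescribed random excitation, Lipschitz forces also admit rates arbitrarily close to $-1/2$.

These are existence results with large constants, and they do not predict the errors of particular trained models. The optimal exponent in Theorem 3 is not determined here.

## Appendix A. Proofs for Section 3.1

### A.1. Two Auxiliary Estimates

Put $\varrho=8/(\beta-1)$. In each of the four signal norms,

$$
\|G*F\|\le\varrho\|F\|. \tag{A.1}
$$

Indeed, $|G(t-s)|w(s)\le w(t)e^{-(\beta-1)(t-s)}$. There is one sample time per cell, so

$$
\int_{s<t}e^{-(\beta-1)(t-s)}\,\mathrm d|\nu|\le\frac1{\beta-1}+2\Big(2\tau+\frac1{\beta-1}\Big)\le\frac7{\beta-1}.
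$$

This proves (A.1) for $\|\cdot\|_0$. For ordinary points with $t\ge t'$, write $F(u,s)=F(u,s,u(s))$. The difference of the two values of $G*F$ is

$$
\int_0^{t'}G(s)\,[F(u,t-s)-F(u',t'-s)]\,\mathrm ds+\int_{t'}^tG(s)F(u,t-s)\,\mathrm ds.
$$

Its modulus is at most $w(t)\operatorname{dist}(\xi,\xi')\|F\|_1/(\beta-1)$, because $t-t'\le\operatorname{dist}(\xi,\xi')/\beta$. Minkowski's inequality gives the same estimates for the $\psi$-norms.

After $k$ has been fixed, $\beta$ is chosen so that $C\varrho\le2^{-k}$ for the finitely many constants $C$ that multiply $\varrho$ below.

Next, let $X$ be a sum of independent centered variables with $\psi$-norms at most $s_i$. Put $S^2=\sum s_i^2$ and $s=\max s_i$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) states that

$$
\mathbb P\big(|X|>C(S\sqrt x+sx)\big)\le2e^{-x}\qquad(x>0).
$$

It follows that

$$
\|X\|_\psi\le CS,\qquad\|\min(|X|,AX^2)\|_\psi\le C(s+AS^2). \tag{A.2}
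$$

For the second bound, observe that outside the exceptional event either $|X|\le2Csx$ or $X^2\le4C^2S^2x$. A union bound also shows that at most $e^E$ such sums, with $E\ge1$, satisfy

$$
\mathbb E\max|X|\le C(S\sqrt E+sE). \tag{A.3}
$$

### A.2. Proof of Lemma 1

*Norms.* Use induction on the level. Since $\|b\cdot v\|_1\le1$, the signals $U,U^\pm$ have $\|\cdot\|_1$-norm at most $C2^{\eta n}$. Also $|U|\le R_n$ and, for $n\ge1$, $|U^\pm|\le R_{n-1}$. The interpolants are 1-Lipschitz and have modulus at most one at zero. Thus $\|\Delta\|_1\le C2^{\eta n}$, and (A.1) closes the induction.

*Realization.* An atom $\pm G*\Delta$ equals $\pm\kappa_jX$ or $\pm X'$, where its *main coordinate* starts at rest and solves

$$
X''=-\gamma_jX'-\omega_j^2X+\Delta. \tag{A.4}
$$

Suppose that the atoms $Z_{m,i}$ in (5), called its children, have been realized separately. Each of $U,U^+,U^-$ has the form $b\cdot u+V+W'$. Here $V$ and $W$ are linear combinations of the main coordinates of the children.

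Make these six combinations additional coordinates, called *adders*. The equation of an adder is the same linear combination of the right-hand sides (A.4) of the children. It reuses their hidden units. It is exact because all initial values vanish.

The interpolants have at most $CR_n2^{n/2}$ knots, and $s=\sigma(s)-\sigma(-s)$. So (A.4) is a one-hidden-layer ReLU expression with at most $CpR_n2^{n/2}$ parameters. It involves only $u$, the main coordinate, and its six adders.

*Size.* Put $P=p\,w(T)$, and assume that children of level $m$ have size at most $P2^{(1+\eta)m}$. The output weights of each child are copied into at most two adders. An atom of level $n+k$ therefore has size at most

$$
3\sum_{m\le n}2^{n-m}P2^{(1+\eta)m}+CP2^n\le CP2^{(1+\eta)n}.
$$

Choosing $2^k\ge C$ closes the induction. A readout increment depends only on the positions of its adders, so its interpolants can be placed in $\Pi$. This gives the stated size of (6).

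*Lipschitz constant and weights.* Multiply the main coordinate and the adders of each level-$m$ atom by $2^{-m}$. Multiply the adders of each readout $n$-increment by $2^{-n-1}$.

A main equation has Lipschitz constant at most $\Omega+\Omega^2+4\le6\Omega^2$, and the scaling does not change it. In an adder, the unscaled coefficients of the children of any one level have absolute sum at most $\Omega$. Its scaled equation thus has Lipschitz constant at most

$$
6\Omega^3\sum_{m\le n}2^{m-n-1}\le6\Omega^3.
$$

All weights are at most $\max(2^{\ell+1},2\Omega^3)$, and all biases are at most $C\Omega(\ell+1)R_\ell$. Both bounds are at most $Q\Omega^32^\ell$. ∎

### A.3. Proof of Lemma 2

A bound on a $\psi$-norm is preserved by sign changes and by mixing distributions. This proves symmetry and convexity.

Let $f=\sum\mathbb EZ_m$, and build $\Delta_n$ by (5) from independent copies of the $Z_m$. Write $U_n$ for the corresponding $U$. For $n\ge1$, both $U_n^\pm$ have the law of $U_{n-1}$. Consequently

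$$
\sum_{n\le\ell}\mathbb E\Delta_n=\mathbb E\varphi_\ell(U_\ell).
$$

At each point, the mean of $U_\ell$ tends to $b\cdot v+f$. Its variance is at most $Cw(t)^2\sum_{m\le\ell}2^{m-\ell}a_m^2$, which tends to zero. Moreover, on $[-R_n,R_n]$,

$$
|\varphi_n-\varphi|\le\min(2^{-n/2},H2^{-n}),\qquad\operatorname{Lip}(\varphi_n-\varphi)\le H2^{-n/2}. \tag{A.5}
$$

This proves the identity in (7).

The bounds in (7) for $n=0$ follow from Lemma 1. Let $n\ge1$. By (A.5), replacing the interpolants in (5) by $\varphi$ changes $\Delta_n$ by at most $Ca_n$ in $\|\cdot\|_0$ and $Ca_n'$ in $\|\cdot\|_1$. Put

$$
W=\tfrac12(U^++U^-),\qquad V=\tfrac12(U^+-U^-),\qquad Z=Z_{n,1}.
$$

Then $U=W+Z$, and it remains to estimate

$$
B=\varphi(W+Z)-\tfrac12\varphi(W+V)-\tfrac12\varphi(W-V).
$$

*Values.* The assumptions on $\varphi$ give $|B|\le|Z|+\min(|V|,HV^2)$. Pair the even and odd samples. Then $V/w(t)$ is a sum of independent centered variables. For each $m<n$, there are $2^{n-m-1}$ of them with $\psi$-norm at most $2^{m-n+1}a_m$.

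The sequence $2^ma_m$ is nondecreasing. In (A.2) one can therefore take $s\le2a_n$ and

$$
S^2=2^{1-n}\sum_{m<n}2^ma_m^2\le C2^{-n}\min(2^{2\eta n},A).
$$

The bound by $A$ follows by splitting $\sum_m\min(2^{2\eta m},A^42^{-m})$ at $2^m=A^4$. Hence $\|V\|_{0,\psi}\le C2^{-\theta n}$. Since $HV^2/w(t)\le A(V/w(t))^2$, the two bounds in (A.2) give

$$
\|B\|_{0,\psi}\le a_n+C\min\big(2^{-\theta n},\,a_n+A^22^{-n}\big)\le Ca_n.
$$

*Differences.* Only $H<\infty$ needs consideration. The partial derivatives satisfy

$$
|\partial_ZB|\le1,\qquad|\partial_VB|\le H|V|,\qquad|\partial_WB|\le H(|V|+|Z|).
$$

Change $Z$, $V$, and $W$ in this order between two ordinary points. With a tilde marking values at the second point,

$$
|B-\tilde B|\le|Z-\tilde Z|+H\big(|V|+|\tilde V|+|\tilde Z|\big)\big(|V-\tilde V|+|W-\tilde W|\big).
$$

The first bracket has $\psi$-norm at most $Cw(T)2^{-\theta n}$. By Lemma 1, the second is at most $C2^{\eta n}w(\max(t,t'))\operatorname{dist}(\xi,\xi')$ for every realization. Thus $\|B\|_{1,\psi}\le Ca_n'$, which proves (7).

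Finally, take $G*\Delta_n$ as the new atom of level $n+k$, and take zero atoms below level $k$. The series in (7) converges in $\|\cdot\|_0$, so it may be convolved term by term. By (A.1),

$$
\|G*\Delta_n\|_{0,\psi}\le C\varrho a_n\le2^{-k}a_n\le a_{n+k}.
$$

The same holds for $\|\cdot\|_{1,\psi}$ and $a_n'$. ∎

### A.4. Proof of Lemma 3

Let $\nu_j$ be $\nu$ with only its first $j$ pairs of point masses retained. For an atom or increment $F$, define

$$
e(F)=\sup_{j\ge0}\ \sup_{t\le\min(T,(j+1)\tau)}\frac{\mathbb E\sup_v|F(\nu_j,t,v)-F(u,t,v)|}{w(t)}.
$$

Let $F$ be an increment. It is 2-Lipschitz in $v$. Write $(G*F)(\nu_j,t)-(G*F)(u,t)=I_1+I_2$, where

$$
I_1=\int_{s<t}G(t-s)\,[F(\nu_j,s,v)-F(u,s,v)]\,\mathrm d\nu_j,
$$

$$
I_2=\int_{s<t}G(t-s)F(u,s,v)\,\mathrm d\nu_j-\int_0^tG(t-s)F(u,s,u(s))\,\mathrm ds.
$$

The value of $F$ at time $s$ depends on the measure only through times before $s$. Hence $F(\nu_j,t_i,v)=F(\nu_{i-1},t_i,v)$ for $i\le j$. The time $t_i$ is independent of $\nu_{i-1}$. Averaging over $t_i$ therefore bounds each point-mass contribution by an integral over its cell. This gives

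$$
\mathbb E|I_1|\le\frac{3\,w(t)\,e(F)}{\beta-1}.
$$

For $I_2$, put

$$
f(s)=1_{\{s<t\}}G(t-s)\,[F(u,s,u(s))-F(u,s,u_0(s))],
$$

so that $|f|\le2e^T\tau$. Up to a rounding error of at most $2Te^T\tau^2$,

$$
I_2=\tau\sum_{i\le j}f(t_i)-\int_0^tf(s)\,\mathrm ds.
$$

At most one cell before $t$ is unsampled, so the mean of this expression has modulus at most $2e^T\tau^2$. Its variance is at most $4Te^{2T}\tau^3$. Therefore

$$
e(G*F)\le\varrho\,e(F)+6Te^T\tau^{3/2}.
$$

An $n$-increment satisfies $e(F)\le2\sum_{m\le n}\max_ie(Z_{m,i})$. Induction now gives $e(Z)\le12Te^T\tau^{3/2}2^{\eta m}$ for all atoms of level $m$. Applying the bound for increments once more proves the lemma. ∎

### A.5. Proof of Theorem 1

It suffices to treat one output component, because separate oscillators can be placed side by side.

*Reduction to an expansion.* Every function in $\mathcal R_H$ is 1-Lipschitz and has modulus at most one at zero. By (A.1), the Picard map for $z=(D\hat x,\hat x')$ is a contraction in the maximum of the componentwise $\|\cdot\|_0$-norms. Its fixed point lies in a bounded set that does not depend on the forces.

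At the cost of an error $\varepsilon/2$, one may therefore replace $g_j$ and $h$ by finite convex combinations, and then replace $z$ by a finite Picard iterate starting from zero. By Lemma 2, all components of every iterate are admissible, and the components of $D\hat x$ have atoms with position kernels.

Apply (7) to each term of $h$ and mix the distributions. The modified output is then $\sum_n\mathbb E\Delta_n$, where the $\Delta_n$ are readout increments satisfying the bounds in (7). These bounds depend neither on $r$ nor on the number of iterations.

For $\ell\ge1$, form $Y$ in (6) from independent copies of the $\Delta_n$. Its bias is at most $Q\sum_{n>\ell}a_n$. Recall that, for $0<\rho\le1$, the set $K$ has a $\rho$-net of logarithmic cardinality at most $Q/\rho$ (Kolmogorov and Tikhomirov, 1959).

*(a)* Take $\eta=1/16$ and $N_n=\lceil2^{2\ell-5n/4}\rceil$. The bias is at most $Q2^{-\ell}$. By (7), $\|\Delta_n(\xi)\|_\psi\le Q2^{-n}$, and

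$$
\|\Delta_n(\xi)-\Delta_n(\xi')\|_\psi\le Q\min\big(2^{-n},\,2^{-3n/8}\operatorname{dist}(\xi,\xi')\big).
$$

For $0\le j\le2\ell$, choose a $2^{-j}$-net of the ordinary points with logarithmic cardinality at most $Q2^j$. Write the centered level-$n$ average as its value on the coarsest net plus its differences between successive nets. Apply (A.3) to each term, and use Lemma 1 below the finest scale. The expected supremum is at most

$$
Q\sum_{j=0}^{2\ell}\min(2^{-n},2^{-3n/8-j})\Big(\frac{2^{j/2}}{\sqrt{N_n}}+\frac{2^j}{N_n}\Big)+Q2^{n/16-2\ell}.
$$

Summing over $j$ bounds this by

$$
Q\Big(\frac{2^{-11n/16}}{\sqrt{N_n}}+\frac{\ell\,2^{-3n/8}}{N_n}+2^{n/16-2\ell}\Big)\le Q\big(2^{-\ell-n/16}+\ell\,2^{-2\ell+7n/8}\big).
$$

The sum over $n\le\ell$ is at most $Q2^{-\ell}$. Some realization of $Y$ therefore has uniform error at most $Q2^{-\ell}$. By Lemma 1, its size is at most

$$
Q\sum_{n\le\ell}2^{2\ell-5n/4+17n/16}\le Q4^\ell.
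$$

Take the least $\ell\ge1$ for which the error bound is at most $\varepsilon/2$.

*(b)* For a number $E\ge1$ fixed below, take $N_n=\lceil\ell^2E\,4^{\theta(\ell-n)}\rceil$. By (7) and (A.3), every fixed set $\mathcal N$ of at most $e^E$ points, ordinary or not, satisfies

$$
\mathbb E\max_{\mathcal N}|Y-\mathbb EY|\le Q\sum_{n\le\ell}2^{-\theta n}\sqrt{E/N_n}\le Q2^{-\theta\ell}. \tag{A.6}
$$

The bias is also at most $Q2^{-\theta\ell}$, and the size is at most $Q\ell^2E\,2^{(1+\eta)\ell}$.

Put $\tau=T/\lceil\beta T2^{\ell/3}\rceil$. Given sample times $\mathbf t=(t_j)$, let $\mathcal N(\mathbf t)$ consist of the points for which:

- $u_0$ lies in a fixed $\tau$-net of $K$;
- every $v_j$ lies in a fixed $\tau^2$-net of $[-B_K,B_K]^p$;
- $t$ lies in a grid of mesh $2^{-\ell}$, and $v=0$.

Its logarithmic cardinality is at most $E:=Q\ell2^{\ell/3}$.

Given an ordinary point, move its time to the grid by Lemma 1 and then apply Lemma 3. Both lemmas apply to every realization of $Y$, and hence also to $\mathbb EY$. The law of $\mathbf t$ does not depend on $u$. So every realization satisfies

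$$
\sup_{u,t}|Y-\mathbb EY|\le\mathbb E_{\mathbf t}\max_{\mathcal N(\mathbf t)}|Y-\mathbb EY|+Q2^{\eta\ell}\big(\tau^{3/2}+2^{-\ell}\big).
$$

By Fubini's theorem and (A.6), the expectation of the right side is at most $Q2^{-\theta\ell}$. Some realization thus has error at most $Q2^{-\theta\ell}$ and size at most $Q2^{(4/3+2\eta)\ell}$. Choose $\eta$ so small that

$$
\frac{4/3+2\eta}{1/2-\eta}\le\frac83+\zeta,
$$

and choose $\ell$ as in (a).

*(c)* Use the same $N_n$ with $E=Q\ell$. For each fixed $u$, apply (A.6) to the time grid and Lemma 1 between grid times. This gives $\mathbb E\sup_t|Y-\mathbb EY|\le Q2^{-\theta\ell}$. Integrate over $u$ and select a realization. Its size is at most $Q2^{(1+2\eta)\ell}$, and $(1+2\eta)/\theta\to2$ as $\eta\to0$.

In all three cases the size bound is at least $2^\ell$. After $C_0$ is enlarged, Lemma 1 gives the parameter bound $\Omega^3N$. ∎

## Appendix B. Proofs for Section 3.2

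### B.1. Proof of Lemma 4

Delete the coordinates whose equations have only zero parameters, and the hidden units without outgoing weights. Then pad the state and both hidden layers to dimension $N$. There are at most $(CN^2)^N$ ways to choose $N$ parameter positions containing the support.

By Grönwall's inequality, all states are bounded by $R=(NM)^Ce^{CLT}$. Perturb each parameter by at most $\delta\le1$. On the ball of radius $R+1$, both MLPs change by at most $\delta(NM)^C(R+T)$. The Lipschitz constant of $\Pi$ is at most $(NM)^C$.

Apply Grönwall's inequality up to the first exit from this ball. It shows that states and outputs change by at most $\delta(NM)^Ce^{CLT}$, whenever this quantity is below one.

For each choice of positions, partition $[-M,M]^N$ into cubes of side at most $\varepsilon(NM)^{-C}e^{-CLT}$. The $J$ approximants are pairwise more than $\varepsilon$ apart, so no cube contains two of them. Counting the cubes proves the lemma. ∎

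### B.2. Proof of Theorem 2

The construction starts from a packing by orthogonal cosines, a standard device for Barron classes (Barron, 1993; Makovoz, 1996). Below, $c_1,c_2,c_3$ are small positive constants and $d$ is a large integer.

*Common part.* One coordinate has force $1$. Its velocity is $t$, so other forces may depend on $t$. Another $d$ coordinates have velocities $z_j$ with

$$
z_j'=c_1d^{-2}\sin(2\pi jt)\sin u.
$$

These forces lie in $\mathcal R_1$ by (3). Put $\rho=c_2d^{-4}$. For $\alpha\in[-\rho,\rho]^d$, define

$$
u_\alpha(t)=\arcsin\Big(2c_1^{-1}d^2\sum_{j\le d}\alpha_j\sin(2\pi jt)\Big)\quad(t\le1),\qquad u_\alpha(t)=0\quad(t\ge1).
$$

For small $c_2$, this input belongs to $K$. It gives $z(t)=\alpha$ on $[1,2]$.

For a sign vector $s=(s_k)_{k\in\{0,1\}^d}$, put

$$
F_s(z)=2^{-d}\sum_ks_k\cos(\pi k\cdot z/\rho).
$$

Let $\operatorname{Ham}$ denote Hamming distance. Orthogonality gives

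$$
\operatorname{mean}_\alpha\,\big(F_s(\alpha)-F_{\tilde s}(\alpha)\big)^2\ge2\cdot4^{-d}\operatorname{Ham}(s,\tilde s). \tag{B.1}
$$

Fix a smooth, nonzero function $\chi\ge0$ supported in $(1,2)$, and set

$$
f_s(t,z)=c_3d^{-10}\chi(t)F_s(z).
$$

The frequencies of $F_s$ have $\ell^1$-norm at most $Cd^5$. By (3) and Fourier inversion of $\chi$, one has $f_s\in\frac12\mathcal R_1$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ occupies at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. The packings below are obtained by greedy selection from this bound.

*(a)* Add a coordinate with $\hat x_0''=\hat x_0/4+f_s$, and let $\hat y=\hat x_0$. Under $u_\alpha$,

$$
\hat y(T)=c_3d^{-10}F_s(\alpha)\int_1^22\sinh\Big(\frac{T-t}2\Big)\chi(t)\,\mathrm dt.
$$

There are at least $\exp(2^d/8)$ sign vectors at mutual distance at least $2^d/4$. By (B.1), the corresponding targets are separated by at least $c\,d^{-10}e^{T/2}2^{-d/2}$.

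Take the largest $d$ for which this exceeds $3\varepsilon$. Then $d\le C\ln\Theta$ and $2^d\ge c\,\Theta/\ln^{20}\Theta$. Lemma 4 proves (a).

*(b)* Call $s$ *flat* if $\sup|F_s|\le C_1d\,2^{-d/2}$. For a suitable $C_1$, at least half of all sign vectors are flat. To see this, note that $F_s$ is $d$-Lipschitz in the angles $\pi z/\rho$. Apply Hoeffding's inequality on an angular net of mesh $2^{-d}$, which has at most $e^{Cd^2}$ elements.

Put

$$
a=c_3d^{-10}\int_1^2(3-t)\chi(t)\,\mathrm dt,\qquad\delta=aC_1d\,2^{-d/2},\qquad m=\lfloor\delta^{-2/3}/d\rfloor.
$$

For a tuple $(s_1,\dots,s_m)$ of flat vectors, add $m$ coordinates and a readout to the common part:

$$
X_i''=f_{s_i}(t,z)+\frac{c_1}m\sin(2\pi it)\sin(mu),\qquad\hat y=\frac\delta m\sum_{i\le m}\sin(X_i/\delta).
$$

These forces and this readout belong to $\mathcal R_\infty$. Tuples of flat vectors form at least a fraction $2^{-m}$ of all tuples. For large $d$, there are thus at least $\exp(m2^d/16)$ of them at mutual distance at least $m2^d/4$.

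Fix two such tuples, and put $D_i=a(F_{s_i}(\alpha)-F_{\tilde s_i}(\alpha))/\delta$. Flatness gives $|D_i|\le2$. By (B.1), some $\alpha$ satisfies

$$
\frac1m\sum_iD_i^2\ge\frac1{2C_1^2d^2}.
$$

Use the input $u_\alpha$ on $[0,2]$ and zero after time $3$. On $[2,3]$, use

$$
u=\frac{\arcsin P}{m},\qquad P(t)=\frac{4m\delta}{c_1}\sum_{i\le m}\vartheta_i\sin(2\pi it),
$$

with numbers $\vartheta_i$ to be chosen. The integral $\int_2^3(3-t)\sin(2\pi it)\sin(2\pi jt)\,\mathrm dt$ equals $1/4$ if $i=j$ and vanishes otherwise. Hence

$$
X_i(3)=aF_{s_i}(\alpha)+o_i(\alpha)+\delta\vartheta_i,
$$

where the contribution $o_i(\alpha)$ of $[0,1]$ is the same for both targets.

Prescribe $\vartheta_i$ modulo $2\pi$ so that $(X_i(3)+\tilde X_i(3))/(2\delta)$ is congruent to $0$ when $D_i\ge0$, and to $\pi$ otherwise. The outputs at time $3$ then differ by

$$
\frac\delta m\sum_i2|\sin(D_i/2)|\ge\frac{\delta}{4m}\sum_iD_i^2\ge\frac{c\,\delta}{d^2}. \tag{B.2}
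$$

It remains to make $u$ belong to $K$. Every residue class modulo $2\pi$ supports a mean-zero distribution in $[-2\pi,2\pi]$. Draw the $\vartheta_i$ independently from these distributions. Hoeffding's inequality on a grid of mesh $m^{-2}$ gives a choice with

$$
\sup_t\Big|\sum_i\vartheta_i\sin(2\pi it)\Big|\le C\sqrt{m\ln(2m)}.
$$

For this choice, $\sup|P|\le C\delta m^{3/2}\sqrt d\le C/d$. Bernstein's inequality for trigonometric polynomials gives $\sup|P'|\le Cm/d$. So $|u|$ and $|u'|$ are at most $C/d$ on $[2,3]$, and $u$ vanishes at both ends. Thus $u\in K$ for large $d$.

Take the largest $d$ for which the last bound in (B.2) exceeds $3\varepsilon$. Then $d\asymp\ln(1/\varepsilon)$ and $\delta\asymp d^2\varepsilon$. It follows that

$$
2^d\asymp d^{-22}\varepsilon^{-2},\qquad m\asymp d^{-7/3}\varepsilon^{-2/3}.
$$

Hence $m2^d\ge c\,\varepsilon^{-8/3}/\ln^{25}(1/\varepsilon)$, and Lemma 4 proves (b). ∎

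## Appendix C. Proof of Theorem 3

Two copies of a finite-horizon oscillator are reset alternately. In this appendix, $C$ is an absolute constant.

Let $\tau=\max(1,\lambda^{-1}\ln(A_0/\varepsilon))$. Take $(\Gamma,\Pi)$ from Theorem 1 with horizon $17\tau$, and put $L=6\Omega^3$. Its size has the stated form, and its readout depends only on $x$.

Let $R\ge1$ bound $|\Gamma(0,0,v)|$ for $|v|\le B_K$ and the Lipschitz constant of $\Pi$. Let it also bound all states and outputs during a time $17\tau$ after any initial state of norm at most one. By Grönwall's inequality, $R$ can be taken polynomial in $1/\varepsilon$. For large absolute constants $C_1,C_2$, put

$$
\delta=\varepsilon e^{-17L\tau}/R,\qquad\mu=12L+C_1R/\delta,\qquad B=(C_2\mu^2R\tau/\delta)^2.
$$

*Construction.* A coordinate with $x_c''=(B-x_c)/(16\tau^2)$ supplies the clock $s=B-x_c=B\cos(t/(4\tau))$. Put $s_\pm=\mp s-B/2$. The two copies obey, componentwise,

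$$
x''=\Gamma(x,x',u)+\sigma(s_\pm+f)-\sigma(s_\pm),\qquad f=-\mu^2x-2\mu x'.
$$

The added term always has modulus at most $|f|$. While $|f|\le\sqrt B$, it vanishes in the *free periods* $s_\pm\le-\sqrt B$, and it equals $f$ in the *reset periods* $s_\pm\ge\sqrt B$. Free periods last less than $17\tau$, and reset periods last at least $\tau$. Transitions between them last at most $C\tau/\sqrt B$.

*Each free period starts from a state of norm at most $\delta$.* Suppose that one free period starts in this way. The state stays below $R$ during that period and below $2R$ during the following transition.

In the reset period, put $E=\max(\mu|x|,2|x'+\mu x|)$. Then $|x'|\le3E/2$ and $(x'+\mu x)'=-\mu(x'+\mu x)+\Gamma$. The upper right derivative therefore satisfies

$$
D^+E\le-\tfrac\mu2E+2|\Gamma|\le-\tfrac\mu4E+2R.
$$

Initially $E\le8\mu R$, and this bound persists. Hence $|f|\le32\mu^2R<\sqrt B$, which justifies the form of the added term throughout. At the end of the reset, $E\le CR/\mu$. The next transition changes the state by at most $C\mu^2R\tau/\sqrt B$. The next free period thus starts within $\delta$ of rest. Both copies start at rest, so the claim follows by induction.

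*Accuracy.* Consider a free period beginning at $t_0$. By Grönwall's inequality, the output is within $\varepsilon$ of that of $(\Gamma,\Pi)$ started at rest at $t_0$. By (8) and Assumption 3, it is within $3\varepsilon$ of $\hat y[u](t)$ once $t-t_0\ge\tau$. If $t_0=0$, this holds throughout the period.

Since $4(\arccos\frac14-\frac\pi3)>1$, the output $y_+$ has this accuracy whenever $s\ge-B/4$. Likewise, $y_-$ has it whenever $s\le B/4$. Define

$$
y=y_-+\sigma\big(y_+-y_-+\sigma(s)\big)-\sigma\big(y_+-y_--\sigma(s)\big)-\sigma(s).
$$

Each component of $y$ lies between those of $y_-$ and $y_+$. One has $y=y_-$ for $s\le0$. One has $y=y_+$ for $s\ge B/4$, because $|y_\pm|\le C\mu R^2\le B/8$. The error is therefore at most $3\varepsilon$ for all time.

This readout has two hidden layers, the size has grown by a constant factor, and all parameters are polynomial in $1/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
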